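# The Price of Watermarking a Table: A Sharp Transition Between Editing and Retraining

Claude

*Autonomous unpublished manuscript*

## Abstract

How much must a table be perturbed so that its watermark survives every attack that keeps the data useful? We answer this question up to constants for tables with $n$ i.i.d. rows, $p\ge3$ continuous columns and an unknown $s$-smooth density. The attacker may return any table within Wasserstein distance $\sigma$ of the released one, and the detector holds only a key. At false positive rate $\alpha$, the minimax entrywise distortion has order $\sigma\sqrt{\log(1/\alpha)/n}$ below a critical budget, and order $\sigma^{1+p/(2s+2)}\sqrt{\log(1/\alpha)}$ above it. The critical budget is $(b+o(1))n^{-1/p}$, where $b$ is the constant of random Euclidean matching. There the distortion jumps by a power of $n$. We also determine the smallest watermark that survives the retraining of an arbitrary generative model.

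## 1 Introduction

A watermark for synthetic tables should change the data little, support a valid test, and resist removal. He, Yu, Ren, Wu and Cheng [1] gave guarantees for these three goals by moving each entry into one of $m$ secret "green list" intervals. Their distortion has order $1/m$, and the mark survives when most entries receive noise. However, redrawing *every* entry within its pair of intervals erases it, also at a cost of order $1/m$.

Later work studies further attacks, including retraining a generator on the marked table (see Appendix A). To our knowledge, the underlying question has remained open: what is the least distortion that withstands all attacks of a given size? Tables have two features that make this hard. Their rows have no order, so the detector cannot align a suspect table with the original. They are also samples, so an attacker can learn the distribution and discard every row.

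We determine the minimax distortion $\varepsilon^*$. With $\lambda=\log(1/\alpha)$ and any fixed $\delta\in(0,1)$,

$$
\varepsilon^*\asymp
\begin{cases}
\sigma\sqrt{\lambda/n}, & \sigma\le(1-\delta)\,b\,n^{-1/p},\\[2pt]
\sigma^{1+\frac{p}{2s+2}}\sqrt{\lambda}, & \sigma\ge(1+\delta)\,b\,n^{-1/p}.
\end{cases}\tag{1}
$$

The result has three parts.

- **Robustness up to the exact limit:** Changes of order $n^{-1/p-1/2}\sqrt\lambda$ withstand every attack that stays even 1% closer to the table than the true distribution does. This holds even if the attacker knows that distribution and the watermarker does not.
- **Robustness against all retraining:** A mark polynomially smaller than a learner's error is inherited by its output, whatever the learning algorithm.
- **Optimal attacks:** Two attacks, neither depending on the watermarking scheme, remove every watermark whose distortion is a sufficiently small multiple of (1).

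## 2 Watermarking an Unordered Table

### 2.1 Problem Statement

Fix $p\ge3$, $s\ge1$ and $M>1$, and let $Q=[0,1]^p$. The class $\mathcal F$ consists of densities $f\ge1/M$ on $Q$ whose derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by $M$, with the highest ones Hölder of exponent $s-\lceil s\rceil+1$ and constant $M$. The table $\mathbf X$ has $n$ i.i.d. rows with density $f\in\mathcal F$.

When measuring distances we identify a table with its empirical distribution. We write $W$ and $W_2$ for the Euclidean 1- and 2-Wasserstein distances. Constants $c,C>0$ may depend on $p,s,M,\delta$, but never on $n,\sigma,\alpha$ or $f$.

A *scheme* consists of a random key $\kappa$ independent of $\mathbf X$, an embedding $(\mathbf X,\kappa)\mapsto\mathbf X_w\in Q^n$, and a test that sees only $\kappa$ and a suspect table $\mathbf Y$. It has *distortion* $\varepsilon$ if $\|\mathbf X_w-\mathbf X\|_\infty\le\varepsilon$ always. It has *level* $\alpha=e^{-\lambda}$ if each fixed table is flagged with probability at most $\alpha$.

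An *attack* is any randomized map from $\mathbf X_w$ to a table $\mathbf Y$ with any number of rows in $Q$. It knows the scheme but not the key, and has unlimited computing power. It *succeeds within $\sigma$* if $W(\mathbf Y,\mathbf X_w)\le\sigma$ and $\mathbf Y$ is not flagged. Shuffling is thus free, while noise, rounding, insertion, deletion and regeneration share one budget.

A scheme is *broken* if a single attack succeeds within $\sigma$ with probability above $1/2$ for all $f\in\mathcal F$. Let $\varepsilon^*=\varepsilon^*(n,\sigma,\alpha)$ be the infimum of the distortions of unbroken level-$\alpha$ schemes.

We use three facts from [2, Proposition 1 and Theorem 2]. The empirical measure $\mu_N$ of $N$ samples from any law $\mu$ on $Q$ satisfies

$$\mathbb E W(\mu_N,\mu)\le CN^{-1/p}.\tag{2}$$

For uniform $\mu$, the limit $b=\lim N^{1/p}\,\mathbb EW(\mu_N,\mu)$ exists in $(0,\infty)$. Finally, for each fixed $f$,

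$$\mathbb EW(\mathbf X,f)\le(1+o(1))\,\sigma_n(f),\qquad \sigma_n(f):=b\,n^{-1/p}\int f^{1-1/p}\le b\,n^{-1/p}.\tag{3}$$

### 2.2 Watermarking with Transport Certificates

Divide $Q$ into $K=h^{-p}$ *blocks* $B_j=o_j+hQ$, where $1/h$ is an integer. A point $x\in B_j$ has local coordinate $(x-o_j)/h$.

An *$N$-point certificate* is a function $g\in C_c^\infty((0,1)^p\times(0,1)^{pN})$ such that

$$|\nabla_y g(y;u)|\le1,\qquad \int g(y;u)\,du=0\quad\text{for every }y.$$

Its *value* is $w(g)=\int\sum_{i=1}^N g(u_i;u)\,du$.

To interpret this, let $u$ consist of $N$ uniform points, and score a measure by integrating $g(\cdot\,;u)$. A measure chosen independently of $u$ has mean score zero. A measure obtained from the points at mean transport cost below $w(g)$ has positive mean score. Certificates can capture the full matching cost:

**Lemma 1 (Near-optimal certificates).** *For every $\delta>0$ and all sufficiently large $N$, there is an $N$-point certificate with $w(g)\ge(1-\delta)\,b\,N^{1-1/p}$.*

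Our first embedding makes the green list slightly correlated with a certificate of the released rows.

> **Algorithm 1: Certificate watermark.**
> **Input:** $\mathbf X$; parameters $h,k,\eta$; certificates $g_N$ for $N$ in a finite set $\mathcal N$ of positive integers.
>
> 1. **Coloring.** Divide each block into $k^p$ equal cubic *boxes*, with local centers $y_\ell$. Draw independent uniform signs $\kappa_{j\ell}$, with $+1$ meaning green.
> 2. **Directions.** Fix compactly supported smooth vector fields $V_{N\ell}$ on $(0,1)^{pN}$ with $\operatorname{div}V_{N\ell}=-g_N(y_\ell;\cdot)$.
> 3. **Embedding.** Call block $j$ *active* if its row count $N_j$ lies in $\mathcal N$. In each active block, replace the list $u$ of local coordinates by $u+\eta\sum_\ell\kappa_{j\ell}V_{N_j\ell}(u)$.

The fields exist by the Poincaré lemma with compact supports, since $g_N(y_\ell;\cdot)$ has integral zero.

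**An illustrative example.** Fix a nonzero $\psi\in C_c^\infty((0,1)^p)$ orthogonal to all polynomials of degree less than $s$, such as a high derivative of a bump function. For small $c$, the function $g_1(y;u)=c\,\psi(y)\psi(u)$ is a one-point certificate of value $c\int\psi^2>0$. Take $\mathcal N=\{1\}$. If the green boxes of a block lie mostly where $\psi>0$, a lone row in that block becomes slightly more likely to lie there too.

### 2.3 Watermarking with Smooth Warps

To survive retraining, we mark the distribution itself. Let $\Phi_t$ be the flow of $\nabla\psi$. For $\theta\in\mathbb R^K$, let $T_\theta$ act on block $j$, in local coordinates, as $\Phi_{ah^s\theta_j}$. Then $T_\theta T_{\theta'}=T_{\theta+\theta'}$.

We fix $a\in(0,1]$ so small that $T_\theta$ maps the uniform density into $\mathcal F$ for all $h$ and all $\theta\in[-2,2]^K$. This is possible because the image density minus one vanishes near block boundaries and has $l$-th derivatives $O(ah^{s-l})$.

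> **Algorithm 2: Warp watermark.**
> **Input:** $\mathbf X$; parameters $h,\eta$.
> Draw one uniform sign $\kappa_j$ per block, independently. Replace every row $x$ by $T_{\eta\kappa}(x)$.

Neither algorithm uses $f$.

**Theorem 1 (Fidelity).** *Algorithm 2 has distortion at most $C\eta h^{s+1}$. For fixed certificates and $k$, and small $\eta$, Algorithm 1 has distortion at most $C\eta h$. For it, the laws of the tables, averaged over the key, satisfy*

$$\chi^2\big(\mathcal L(\mathbf X_w)\,\|\,\mathcal L(\mathbf X)\big)\le \exp\{Cn\eta^2(\eta+h)^2\}-1.$$

*The constants for Algorithm 1 also depend on the certificates and $k$.*

All proofs not given in the text are in Appendix B.

## 3 Detection of the Watermark

Both detectors compute a vector $z=z(\mathbf Y)$ without using the key, and flag $\mathbf Y$ when

$$S:=\langle\kappa,z\rangle>\sqrt{2\lambda}\,\|z\|_2.\tag{4}$$

Let $A$ be a constant, chosen in the proofs. For Algorithm 1 we compare capped green and red counts:

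$$z_{j\ell}=\min\{A,\ n\cdot(\text{fraction of the rows of }\mathbf Y\text{ in box }(j,\ell))\}.$$

For Algorithm 2, $z_j$ is $Z_j(\mathbf Y)$ clipped to $[-A,A]$, where

$$Z_j(\nu)=h^{-p-s}\int\psi\big((x-o_j)/h\big)\,\nu(dx).$$

**Theorem 2 (Validity).** *The test (4) has level $\alpha$.*

*Proof.* For fixed $\mathbf Y$, $S$ is a weighted sum of independent signs. Apply Hoeffding's inequality. ∎

## 4 Robustness of the Watermark

We begin with attacks that stay close to the released rows.

**Theorem 3 (Robustness to editing).** *Fix $\delta\in(0,1)$. Let $n\ge C$, $1\le\lambda\le cn$ and $\sigma>0$. Algorithm 1 can be tuned, independently of $f$, to have distortion at most $C\sigma\sqrt{\lambda/n}$ and the following property. For every $f\in\mathcal F$, every attack, even one that knows $f$, succeeds within*

$$\min\{\sigma,\ (1-\delta)\sigma_n(f)\}$$

*with probability at most $\alpha$.*

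**Remark 1.** The radius $\sigma_n(f)$ is optimal for each $f$, including its constant. An attacker who knows $f$ can output a fixed table approximating $f$. By (3) and McDiarmid's inequality, this succeeds within $(1+\delta)\sigma_n(f)$, with probability at least $1-\alpha-o(1)$, against any level-$\alpha$ scheme of distortion $o(n^{-1/p})$.

The tuning has $\eta\asymp\sqrt{\lambda/n}$ and $h=O(n^{-1/p})$. For $\lambda=O(\log n)$, Theorem 1 therefore shows that this watermark is asymptotically invisible without the key.

A retraining attack aims to be close to the population. Some uncertainty about $f$ is now necessary, since otherwise the attack of Remark 1 wins. Given any $f_0\in\mathcal F$, let $f_\theta$ be its image under $T_\theta$. Draw the $\theta_j$ independently with density $\rho(t)=\cos^2(\pi t/2)$ on $[-1,1]$.

**Theorem 4 (Robustness to retraining).** *Let $\sigma\le c$ and $1\le\lambda\le c\sigma^{-p/(s+1)}$. Algorithm 2 can be tuned to have distortion at most $C\sigma^{1+p/(2s+2)}\sqrt\lambda$ and the following property. For every $f_0\in\mathcal F$, every $n$ and every attack, if $\mathbf X$ is sampled from the random density $f_\theta$, then*

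$$\mathbb P\big(W(\mathbf Y,f_\theta)\le\sigma\ \text{ and }\ \mathbf Y\text{ is not flagged}\big)\le\alpha.$$

*This holds even if the attacker knows $f_0$ and the exact density of the watermarked rows.*

**Corollary 4.1 (Every accurate learner inherits the mark).** *Suppose that, given $n$ samples from any $f\in\mathcal F$, a learner returns a table within $\sigma/2$ of $f$ with probability at least $1-\beta$. In the setting of Theorem 4 with uniform $f_0$, its output on $\mathbf X_w$ is flagged with probability at least $1-\alpha-\beta$.*

*Proof.* Given $(\theta,\kappa)$, the marked rows are i.i.d. from $f_{\theta+\eta\kappa}\in\mathcal F$. For small $c$, this density is within $\sigma/2$ of $f_\theta$. ∎

The converse holds under weaker requirements on both fidelity and validity.

**Theorem 5 (Removal).** *Let $\lambda\ge1$. Consider any scheme with $W_2(\mathbf X_w,\mathbf X)\le\varepsilon$ whose test flags key-independent i.i.d. tables from each continuous density with probability at most $\alpha$. The following hold for all $f\in\mathcal F$.*

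*(a) If $\varepsilon\le\sigma\sqrt{\lambda/(8pn)}$, then adding noise and shuffling succeeds within $\sigma$ with probability at least $1-\alpha^{1/4}-e^{-n}$.*

*(b) Suppose $Cn^{-(s+1)/(2s+p)}\le\sigma\le c$, $\lambda\le\sigma^{-1/(s+1)}$ and $\varepsilon\le c\,\sigma^{1+p/(2s+2)}\sqrt\lambda$. Then sampling from a noisy density estimate yields an unflagged table with $W(\mathbf Y,f)\le\sigma$, with probability at least $0.9-\alpha^{1/4}$.*

*Neither attack depends on $f$ or on the scheme.*

Together these give our main result.

**Theorem 6 (The price of robustness).** *Fix $\delta\in(0,1)$. Then (1) holds uniformly over $n\ge C$, $\sigma\le c$ and $\log100\le\lambda\le\min\{\sqrt n,\sigma^{-1/(s+1)}\}$.*

**Remark 2.** As $\sigma$ passes from $0.99\,bn^{-1/p}$ to $1.01\,bn^{-1/p}$, the optimal distortion grows by a factor of order $n^{s/(2s+2)}$. If the budget is instead measured against $f$, Theorems 4 and 5(b) give the second rate in (1) down to $\sigma\asymp n^{-(s+1)/(2s+p)}$, the minimax rate of estimation in $W$ [3]. Marking all rate-optimal learners thus costs order $n^{-1/2-1/(2s+p)}\sqrt\lambda$ per entry. For fixed $\alpha$, this is below the standard error of a column mean.

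## 5 Conclusion

A table offers two places to hide a watermark: the sampling randomness of its rows, and the unknown detail of its distribution. The first is polynomially cheaper, and it remains usable exactly until the attacker's budget reaches the matching cost. In both regimes, a test of correlation with random colors attains the minimax distortion.

## Appendix A. Related Works

**Tabular watermarks.** Green lists originate in [4] and were adapted to continuous tables in [1]. Ngo et al. [5] analyze cell corruption, truncation and feature selection. Zhao et al. [6] bound their detection score under Gaussian noise. TableMark [7] marks cluster counts and models perturbation, alteration and deletion. Closest to Theorem 4 is RaMark [8], which brings radioactive data [9] to tables and bounds changes in a spectral score by a Wasserstein distance. These works analyze particular schemes and do not identify the least possible distortion.

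**Limits of watermarking.** For ordered signals, a square-root gain from spreading a mark over many coordinates is classical [10], and the Gaussian game is solved in [11]. Theorem 3 obtains this gain without row alignment and up to the exact limit of robustness. The correlation argument for Theorem 4 is related to fingerprinting [12], and uses the prior familiar from the van Trees inequality. Removing marks by Gaussian indistinguishability follows [13], and noisy series estimators come from differential privacy [14].

**Random matching.** Lemma 1 is a dual form of the principle, conjectured in [2], that boundary conditions do not affect the matching constant. Huesmann and Wachtel [15] prove equalities of this kind, and we claim no priority for them. We need potentials that are also centered and smooth, so we give a direct proof. It uses the stationary field of [16] and the sublinear-corrector argument of homogenization [17].

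## Appendix B. Proof of Main Theorems

### B.1 Proof of Theorem 1

The distortion bounds hold because the vector fields are bounded.

For Algorithm 1, condition on the assignment of rows to blocks, which the embedding preserves. The blocks are then independent. In an active block with $N$ rows, $u$ has density $q(u)\propto\prod_i f(o_j+hu_i)$. The function $\log q$ is $O(h)$-Lipschitz, so $q=1+O(h)$.

For small $\eta$, the map $u\mapsto u'=u+\eta\sum_\ell\kappa_{j\ell}V_{N\ell}(u)$ is a diffeomorphism of $\mathbb R^{pN}$ fixing the complement of the open cube. Its Jacobian determinant is $1-\eta\sum_\ell\kappa_{j\ell}g_N(y_\ell;u')+O(\eta^2)$. Also $q(u)/q(u')=1+O(\eta h)$. Given the key, $u'$ therefore has density

$$q(u')\Big[1+\eta\sum_\ell\kappa_{j\ell}\,g_N(y_\ell;u')+O\big(\eta(\eta+h)\big)\Big].\tag{A1}$$

Averaging over the key cancels the linear term, so each active block has $\chi^2$-divergence $O(\eta^2(\eta+h)^2)$. There are at most $n$ such blocks, and $1+\chi^2$ is multiplicative over products. ∎

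We record a consequence for later. Given $\mathbf X_w$, the keys of different blocks are independent, and those of inactive blocks are uniform. In an active block with released coordinates $u'_j$, Bayes' rule and (A1) give

$$\mathbb E[\kappa_{j\ell}\mid\mathbf X_w]=\eta\,g_{N_j}(y_\ell;u_j')+O\big(\eta(\eta+h)\big).\tag{A2}$$

Further conditioning on the output $\mathbf Y$ of an attack changes none of this.

### B.2 Proof of Lemma 1

Assume $\delta\le1/2$. Let $\omega$ be a unit-rate Poisson process on $\mathbb R^p$, let $\xi=\omega-\mathrm{Leb}$, and let $\tau_x\omega$ be its translate by $-x$.

**Step 1: a stationary field representing $\xi$.** Put $H(y)=y/(|\mathbb S^{p-1}|\,|y|^p)$ and

$$J_r(x)=\int_{|y-x|\le r}H(y-x)\,\xi(dy).$$

Since $H$ is locally integrable, $\mathbb E|J_1(0)|<\infty$. For $r'>r\ge1$, the Poisson variance formula gives $\mathbb E|J_{r'}(0)-J_r(0)|^2\le Cr^{2-p}$. Hence $J_r(0)$ has an $L^1$ limit $J(\omega)$. Writing $J(x)=J(\tau_x\omega)$, we have

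$$\mathbb E|J(x)-J_r(x)|\le Cr^{1-p/2}.\tag{A3}$$

For $\varphi\in C_c^\infty$, polar coordinates give $\int\nabla\varphi\cdot J_r\,dx=\int(\varphi-\varphi_r)\,d\xi$, where $\varphi_r(y)$ is the mean of $\varphi$ on the sphere of radius $r$ about $y$. Moreover,
$$\mathbb E\Big(\int\varphi_r\,d\xi\Big)^2\le\|\varphi_r\|_\infty\|\varphi\|_1\to0.$$
Thus, almost surely,

$$\int\varphi\,d\xi=\int\nabla\varphi\cdot J\,dx.\tag{A4}$$

By a countable dense family and mollification, (A4) holds almost surely for all compactly supported Lipschitz $\varphi$ simultaneously. In particular it applies to random $\varphi$.

**Step 2: optimal potentials on large cubes.** Let $Q_R=[-R/2,R/2]^p$. Condition on $\omega(Q_R)$ and use Kantorovich duality and the definition of $b$. This gives

$$\mathbb E\sup_g\int_{Q_R}g\,d\xi=(b+o(1))R^p,$$

where $g$ ranges over 1-Lipschitz functions with $g(0)=0$. Indeed, the mismatch of total masses contributes only $O(R\,\mathbb E|\omega(Q_R)-R^p|)=O(R^{1+p/2})$.

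From a countable dense family of smooth such functions, choose $g_R(\cdot\,;\omega)$ within $1$ of the supremum, measurably in $\omega|_{Q_R}$. Replace it by $[g_R(x;\omega)+g_R(-x;-\omega)]/2$. This preserves the expected integral and ensures $\int_{Q_R}\mathbb E\nabla g_R=0$.

Multiply $g_R$ by a cutoff that equals one on $Q_R$, is supported in $Q_{2R}$, and has gradient $O(1/R)$. The product has gradient bounded by $C$. Apply (A4) to it and take expectations.

On the left, the region outside $Q_R$ contributes zero by independence. On the right, it contributes $o(R^p)$. To see this, note that the outside points within $\sqrt R$ of $Q_R$ have volume $o(R^p)$. At the other outside points, $J_{\sqrt R}(x)$ is centered and independent of $g_R$, and (A3) applies. Therefore

$$R^{-p}\int_{Q_R}\mathbb E[\nabla g_R(z)\cdot J(z)]\,dz\to b.$$

**Step 3: a stationary limit.** Define

$$G_R(\omega)=R^{-p}\int_{Q_R}\nabla g_R(z;\tau_{-z}\omega)\,dz.$$

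We have $|G_R|\le1$, and stationarity gives $\mathbb EG_R=0$ and $\mathbb E[G_R\cdot J]\to b$. A weak-* subsequential limit $G$ in $L^\infty$ satisfies

$$|G|\le1,\qquad\mathbb EG=0,\qquad\mathbb E[G\cdot J]=b.$$

A change of variables shows that $G_R(\tau_x\omega)$ differs by $O(|x|/R)$, uniformly in $\omega$, from the $x$-gradient of $R^{-p}\int_{Q_R}g_R(z+x;\tau_{-z}\omega)\,dz$. Testing the curl against a countable dense family shows that $x\mapsto G(\tau_x\omega)$ is almost surely curl-free. It is thus the gradient of a random 1-Lipschitz function $g$ with $g(0)=0$. Since $\mathbb EG=0$, we have $\mathbb Eg(x)=0$ for all $x$.

By the ergodic theorem, the gradients of $x\mapsto g(Lx)/L$ almost surely converge weakly to zero on $Q$ as $L\to\infty$. These functions are 1-Lipschitz and vanish at $0$. The Arzelà–Ascoli theorem gives

$$m_L:=L^{-1}\sup_{[0,L]^p}|g|\to0\quad\text{almost surely},\qquad m_L\le\sqrt p.$$

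**Step 4: localization and centering.** Put $L=N^{1/p}$. Fix $\chi\in C_c^\infty((0,1)^p)$ with $0\le\chi\le1$ and $\int\chi\ge1-\delta$. Define

$$\varphi(x)=\chi(x/L)g(x),\qquad E=\{\|\nabla\chi\|_\infty m_L\le\delta\},\qquad\tilde\varphi=\mathbf 1_E\varphi-\mathbb E[\mathbf 1_E\varphi].$$

The Lipschitz constant of $\varphi$ is at most $1+\|\nabla\chi\|_\infty m_L$. The subtracted term equals $-\mathbb E[\mathbf 1_{E^c}\varphi]$, whose Lipschitz constant tends to zero. So for large $N$, the function $\tilde\varphi$ is centered, $(1+2\delta)$-Lipschitz, and bounded by $L$. By centering and (A4),

$$\mathbb E\int\tilde\varphi\,d\omega=\mathbb E\Big[\mathbf 1_E\int\nabla\varphi\cdot J\,dx\Big]=N\Big(b\int\chi+o(1)\Big).$$

In the last step, the error divided by $N$ is at most $\mathbb E[(\mathbf 1_{E^c}+\|\nabla\chi\|_\infty m_L)\bar J_L]$, where $\bar J_L$ is the mean of $|J|$ over $[0,L]^p$. This tends to zero because the $\bar J_L$, as averages of identically distributed integrable variables, are uniformly integrable.

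Realize $\omega$ on $[0,L]^p$ as $\{LU_i:i\le N'\}$, with $U_i$ i.i.d. uniform and $N'$ an independent Poisson$(N)$ variable. Summing $\tilde\varphi(LU_i)$ up to $N$ instead of $N'$ changes the expectation by at most $L\sqrt N=o(N)$. Hence

$$g^*(y;u)=\frac{\mathbb E[\tilde\varphi(Ly)\mid(U_1,\dots,U_N)=u]}{(1+2\delta)L}$$

is centered in $u$, is 1-Lipschitz in $y$, and vanishes for $y\notin\operatorname{supp}\chi$. Its value is at least $(1-4\delta)bN^{1-1/p}$ for large $N$.

**Step 5: smoothing.** Fix $N$. Set $g^*$ to zero when $u$ is within $t$ of the boundary, and mollify in $(y,u)$ at radius $t/2$. For small $t$, the result $g_t$ is smooth, compactly supported, and 1-Lipschitz in $y$. Convergence in $L^1(du)$ for each $y$, together with the Lipschitz bound, gives $\int\sup_y|g_t-g^*|\,du\to0$.

Since $g^*$ is centered, $\bar g_t(y)=\int g_t(y;u)\,du$ has Lipschitz constant at most the volume of the removed layer, which is at most $2pNt$. Fix $\beta\in C_c^\infty((0,1)^{pN})$ with integral one. Then

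$$\frac{g_t(y;u)-\beta(u)\bar g_t(y)}{1+2pNt\|\beta\|_\infty}$$

is a certificate whose value tends to that of $g^*$ as $t\to0$. Since $\delta$ is arbitrary, the lemma follows. ∎

### B.3 Proof of Theorem 3

Let $v(f)=n^{-1}\sum_j\mathbb E\,w(g_{N_j})$, with inactive blocks contributing zero.

**Lemma 2.** *Fix the certificates and $\gamma>0$. There are constants $k,A,C_0,c$ such that the following holds for $h\le c$, $1\le\lambda\le cn$ and $\eta=C_0\sqrt{\lambda/n}$. For every $f\in\mathcal F$, every attack succeeds within $h(v(f)-\gamma)$ with probability at most $\alpha$.*

*Proof.* Let $\bar N=\max\mathcal N$. Choose $k$ and $A$ with $\sqrt p/k+\bar N/A\le\gamma/4$. Write $u_j$ for the local coordinates in block $j$, and define

$$\Gamma(\mathbf X)=\sum_{j\text{ active}}\ \sum_{i\le N_j}g_{N_j}(u_{j,i};u_j).$$

Certificates are bounded by $1/2$, so changing one row changes $\Gamma$ by at most $2\bar N$. Since $q=1+O(h)$, we have $\mathbb E\Gamma(\mathbf X)=nv(f)+O(hn)$. Smoothness gives $\Gamma(\mathbf X_w)=\Gamma(\mathbf X)+O(\eta n)$. For small $h$, $\eta$ and $\lambda/n$, McDiarmid's inequality yields

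$$\Gamma(\mathbf X_w)\ge n(v(f)-\gamma/4)\tag{A5}$$

except with probability $e^{-2\lambda}$.

We next show that every table $\mathbf Y$ satisfies

$$\sum_{j\text{ active}}\sum_\ell g_{N_j}(y_\ell;u'_j)\,z_{j\ell}\ \ge\ \Gamma(\mathbf X_w)-\frac nhW(\mathbf Y,\mathbf X_w)-\frac{\gamma n}4.\tag{A6}$$

Call a block *crowded* if the cap $A$ reduces one of its counts. At most $n/A$ blocks are crowded. Define $\varphi$ on $Q$ blockwise, in local coordinates:

- $\varphi=g_{N_j}(\cdot\,;u_j')$ on active blocks that are not crowded;
- $\varphi=-\operatorname{dist}(\cdot,\partial Q)$ on active crowded blocks;
- $\varphi=0$ on inactive blocks.

This function vanishes on block boundaries, so it is $1/h$-Lipschitz on $Q$. Every certificate satisfies $|g(y;u)|\le\operatorname{dist}(y,\partial Q)$. Replacing box centers by the actual rows costs at most $n\sqrt p/k$ in total. The left side of (A6) is therefore at least

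$$n\int\varphi\,d\mathbf Y-\frac{n\sqrt p}k\ \ge\ n\int\varphi\,d\mathbf X_w-\frac nhW(\mathbf Y,\mathbf X_w)-\frac{n\sqrt p}k.$$

Finally, $n\int\varphi\,d\mathbf X_w\ge\Gamma(\mathbf X_w)-\bar Nn/A$, since each crowded block loses at most $\bar N$. This proves (A6).

Suppose (A5) holds and $W(\mathbf Y,\mathbf X_w)\le h(v(f)-\gamma)$. Both events are determined by $(\mathbf X_w,\mathbf Y)$. By (A2), (A6) and $\sum z_{j\ell}\le n$,

$$\mathbb E[S\mid\mathbf X_w,\mathbf Y]\ge\eta n\big(\gamma/2-O(\eta+h)\big)\ge\eta n\gamma/4.$$

Conditionally, $S$ is a sum of independent block terms bounded by $t_j=\sum_\ell z_{j\ell}$, and $\sum_jt_j^2\le k^pAn$. Hoeffding's inequality gives

$$S\ge\big(C_0\gamma/4-2\sqrt{k^pA}\big)\sqrt{\lambda n}$$

except with probability $e^{-2\lambda}$. The threshold in (4) is at most $\sqrt{2A\lambda n}$, so $\mathbf Y$ is flagged if $C_0$ is large. Choose $c$ last, to make $h$, $\eta$ and $\lambda/n$ small enough. The total failure probability is at most $2e^{-2\lambda}\le\alpha$. ∎

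We now apply the lemma in two ranges.

**Small budgets.** Use the one-point certificate of Section 2.2, with value $w$. Take $\gamma=w/4$ and $h\in[4\sigma/w,8\sigma/w]$. If $\sigma\le c_0n^{-1/p}$ with $c_0=(w/8)(2M)^{-1/p}$, then $Mnh^p\le1/2$. Each row is then alone in its block with probability at least $1/2$. Hence $v(f)\ge w/2$ and $h(v(f)-\gamma)\ge\sigma$.

**Remaining budgets.** Let $\sigma>c_0n^{-1/p}$, and let Lemma 1 apply for $N\ge N_0$. For a large constant $L$, take $h\in[Ln^{-1/p},2Ln^{-1/p}]$. Use the certificates of Lemma 1 for $N_0\le N\le2M(2L)^p$.

The mean counts $n_j=\mathbb EN_j$ lie in $[L^p/M,M(2L)^p]$. For large $L$, we have $(1-\delta)n_j\ge N_0$, and Chebyshev's inequality gives $\mathbb P(|N_j-n_j|>\delta n_j)\le\delta$. Thus

$$h\,v(f)\ge(1-\delta)^3\,\frac{bh}n\sum_jn_j^{1-1/p}\ge(1-\delta)^3\sigma_n(f),$$

where the last step is Jensen's inequality on each block. Since $\int f^{1-1/p}\ge M^{-1/p}$, the choice $\gamma=\delta bM^{-1/p}/(2L)$ gives $h(v(f)-\gamma)\ge(1-4\delta)\sigma_n(f)$.

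In both ranges $h\le C\sigma$, and $h$ is small for large $n$. Theorem 1 gives the distortion bound. Replacing $\delta$ by $\delta/4$ finishes the proof. ∎

### B.4 Proof of Theorem 4

Choose $h$ with $C_1\sigma\le h^{s+1}\le2^{s+1}C_1\sigma$, and put $\eta=C_0\sqrt{\lambda/K}$. The constants $C_0,C_1$ will be large. The constant $c$ is chosen afterwards to make $\eta$ small. Theorem 1 gives the stated distortion.

**The features.** We have $Z_j(f_\theta)=F_j(\theta_j)$, where

$$F_j(t)=h^{-s}\int\psi(\Phi_{ah^st}(y))\,f_0(o_j+hy)\,dy.$$

Taylor's theorem and the vanishing moments of $\psi$ give $|F_j(0)|\le C$. For $|t|\le2$,

$$F_j'(t)=a\int|\nabla\psi(\Phi_{ah^st}(y))|^2f_0(o_j+hy)\,dy\in[c_1,C]$$

for some $c_1>0$. This uses $f_0\ge1/M$ and the fact that $\int|\nabla\psi\circ\Phi_r|^2$ is positive and continuous in $r\in[-2,2]$. Choose a constant $A$ bounding every $|F_j|$ on $[-2,2]$.

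**What the attacker knows about the key.** The marked rows are i.i.d. from $f_{\theta'}$, where $\theta'=\theta+\eta\kappa$. Reveal $\theta'$ to the attacker. Given $\theta'$, the signs are independent of each other and of $(\mathbf X_w,\mathbf Y)$.

Put $r_j=\mathbb E[\kappa_j\mid\theta_j']$ and $\rho_\pm(t)=\rho(t\mp\eta)$. The $r_j$ are independent, lie in $[-1,1]$, and satisfy

$$\mathbb Er_j^2=\frac12\int\frac{(\rho_+-\rho_-)^2}{\rho_++\rho_-}\le\int(\sqrt{\rho_+}-\sqrt{\rho_-})^2\le4\eta^2\int|(\sqrt\rho)'|^2=\pi^2\eta^2,$$

$$\mathbb E[r_jF_j(\theta_j')]=\tfrac12\,\mathbb E[F_j(\theta_j+\eta)-F_j(\theta_j-\eta)]\ge c_1\eta.$$

By the Chernoff and Hoeffding bounds, there is a constant $c'>0$, independent of $C_0$, such that

$$\sum_jr_j^2\le2\pi^2\eta^2K,\qquad\sum_jr_jF_j(\theta'_j)\ge c_1\eta K/2\tag{A7}$$

except with probability $2e^{-c'\eta^2K}$.

**What the attacker can change.** If $W(\mathbf Y,f_\theta)\le\sigma$, then $W(\mathbf Y,f_{\theta'})\le(C_1^{-1}+C\eta)h^{s+1}$. Any signed sum of the functions $\psi((x-o_j)/h)$ is $C/h$-Lipschitz. Hence

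$$\sum_j|Z_j(\mathbf Y)-F_j(\theta_j')|\le CK(C_1^{-1}+\eta).$$

Clipping gives $|z_j-F_j(\theta_j')|^2\le2A\,|Z_j(\mathbf Y)-F_j(\theta_j')|$. On (A7), the Cauchy–Schwarz inequality now yields

$$\mathbb E[S\mid\theta',\mathbf Y]=\sum_jr_jz_j\ge\eta K\Big(\frac{c_1}2-C\sqrt{C_1^{-1}+\eta}\Big)\ge\frac{c_1\eta K}4.$$

Conditional Hoeffding gives $S\ge c_1\eta K/8$ except with probability $e^{-c'\eta^2K}$, after decreasing $c'$ if needed. For large $C_0$ this exceeds $A\sqrt{2\lambda K}$, which bounds the threshold in (4). The total failure probability is at most $3e^{-c'C_0^2\lambda}\le\alpha$. ∎

### B.5 Proof of Theorem 5

Both parts use one comparison. Suppose two Gaussian laws $P_0,P_1$ have covariance $\tau^2I$ and means at distance at most $\tau\sqrt{\lambda/2}$. Then $\int(dP_1/dP_0)^2\,dP_0\le e^{\lambda/2}$. By Cauchy–Schwarz, after any common randomized post-processing,

$$P_1(\text{flag})\le e^{\lambda/4}\sqrt{P_0(\text{flag})}.\tag{A8}$$

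We apply this conditionally on $(\mathbf X,\mathbf X_w,\kappa)$, with $P_1$ the attack run on $\mathbf X_w$ and $P_0$ the attack run on $\mathbf X$. Unconditionally, the latter output will be a key-independent mixture of i.i.d. tables with continuous densities. By Jensen's inequality, the right side of (A8) then has mean at most $e^{\lambda/4}\sqrt\alpha=\alpha^{1/4}$.

Both attacks ignore row order. In the conditional comparison we may therefore match the rows so that $\sum_i|x_i'-x_i|^2\le n\varepsilon^2$.

**Part (a).** Add independent $N(0,\tau^2)$ noise to all entries, with $\tau=\sigma/(2\sqrt p)$. Reflect into $Q$ and shuffle the rows. Run on $\mathbf X$, this produces i.i.d. rows with a continuous density. Since $n\varepsilon^2\le\tau^2\lambda/2$, (A8) applies. Reflection is 1-Lipschitz, so the budget is exceeded with probability at most $\mathbb P(\chi^2_{np}>4np)\le e^{-n}$.

**Part (b): the attack.** For a small constant $c_2\le1$, choose $h$ between $\frac12(c_2\sigma)^{1/(s+1)}$ and $(c_2\sigma)^{1/(s+1)}$. Put $\tau=h^{s+p/2}$. With suitable constants in the hypotheses,

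$$n^{-1}\le\tau^2,\qquad\lambda\le1/h,\qquad\varepsilon\le c_3h\tau\sqrt\lambda,$$

where $c_3$ is as small as we wish.

Let $\mathcal S$ be the space of continuous functions that are polynomials of degree at most $\lceil s\rceil$ in each coordinate on each block. It has an $L^2$-orthonormal basis $e_1,\dots,e_d$ with $d\le Ch^{-p}$. Write $\Pi\nu=\sum_l(\int e_l\,d\nu)e_l$. The attacker forms

$$\hat f=\Pi\mathbf X_w+\tau\sum_l\zeta_le_l,\qquad\zeta_l\text{ i.i.d. }N(0,1).$$

Let $\|\nu\|_*$ be the supremum of $\int g\,d\nu$ over 1-Lipschitz $g$ with $|\int_Qg|\le1$. This norm induces $W$ on probability measures and is at most $C\|\cdot\|_2$.

From a countable $W$-dense family of continuous densities, select $\tilde f$ minimizing $\|\tilde f-\hat f\|_*$ to within $h^{s+1}$. Output $\lceil h^{-p(s+1)}\rceil$ samples from $\tilde f$.

**Sensitivity.** Let $E$ be the event that no block holds more than $2Mnh^p$ rows of $\mathbf X$. Since $nh^p\ge h^{-2s}$, Chernoff's bound gives $\mathbb P(E^c)\le0.01$ for small $h$.

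Take $v\in\mathcal S$ with $\|v\|_2=1$. Let $\Lambda_j$ be the supremum of $|\nabla v|$ on $B_j$ and the blocks touching it. Equivalence of norms on polynomials, with scaling, gives

$$\sum_j\Lambda_j^2\le Ch^{-p-2},\qquad\|v\|_\infty\le Ch^{-p/2}.$$

On $E$, the rows moved by at most $h$ contribute at most $\varepsilon(2Mh^p\sum_j\Lambda_j^2)^{1/2}\le C\varepsilon/h$ to $\int v\,d(\mathbf X_w-\mathbf X)$. The other rows form a fraction at most $\varepsilon^2/h^2$. Taking the supremum over $v$,

$$\|\Pi(\mathbf X_w-\mathbf X)\|_2\le\frac{C\varepsilon}h+\frac{C\varepsilon^2}{h^{2+p/2}}\le C\tau\big(c_3\sqrt\lambda+c_3^2\lambda h^s\big)\le\tau\sqrt{\lambda/2}\le h^{s+1}.\tag{A9}$$

The last step uses $p\ge3$ and $\lambda\le1/h$. By (A8), the probability that $E$ holds and $\mathbf Y$ is flagged is at most $\alpha^{1/4}$.

**Accuracy.** Lagrange interpolation gives $\|f-\Pi f\|_2\le Ch^s$, and $\|g-\Pi g\|_2\le Ch$ for 1-Lipschitz $g$. Since $\int g(f-\Pi f)=\int(g-\Pi g)(f-\Pi f)$, we obtain $\|f-\Pi f\|_*\le Ch^{s+1}$.

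Put $D=\Pi(\mathbf X-f)+\tau\sum_l\zeta_le_l$. Let $(\phi_m)_{m\in\mathbb N_0^p}$ be the orthonormal cosine basis of $L^2(Q)$. The test functions defining $\|\cdot\|_*$ satisfy $\sum_m(1+|m|^2)\langle g,\phi_m\rangle^2\le C$. Therefore

$$\mathbb E\|D\|_*^2\le C\sum_m\frac{\mathbb E\langle D,\phi_m\rangle^2}{1+|m|^2}\le C\Big(\frac Mn+\tau^2\Big)\sum_m\frac{\|\Pi\phi_m\|_2^2}{1+|m|^2}.$$

The numerators in the last sum are at most one and add up to $d$. Splitting at $|m|=1/h$ bounds that sum by $Ch^{2-p}$. Thus $\mathbb E\|D\|_*^2\le Ch^{2s+2}$.

Now $W(\tilde f,f)\le2\|\hat f-f\|_*+h^{s+1}$. Combining these bounds with (A9) and (2) gives $\mathbb E[W(\mathbf Y,f)\mathbf 1_E]\le Ch^{s+1}\le0.05\,\sigma$ for small $c_2$. Markov's inequality completes the proof. ∎

### B.6 Proof of Theorem 6

Note that $\alpha\le0.01$, so $\alpha^{1/4}<0.32$. Distortion $\varepsilon$ implies $W_2(\mathbf X_w,\mathbf X)\le\sqrt p\,\varepsilon$.

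**Below the threshold.** The upper bound is Theorem 3 with uniform $f$. The lower bound is Theorem 5(a).

**Above the threshold: upper bound.** By (2) and Markov's inequality, $W(\mathbf X,f)\le C_2\sigma$ with probability at least $0.9$, for some constant $C_2$. Apply Theorem 4 with uniform $f_0$ and budget $(C_2+2)\sigma$. For small $\sigma$, its condition on $\lambda$ holds and $W(\mathbf X_w,\mathbf X)\le\sigma$.

By the triangle inequality, every attack succeeds within $\sigma$ with probability at most $\alpha+0.1<1/2$, on average over $f_\theta\in\mathcal F$. So the scheme is not broken.

**Above the threshold: lower bound.** We first make (3) uniform over $\mathcal F$. Fix $t\in(0,1)$. The class is precompact in the supremum norm and bounded below. Hence every $f\in\mathcal F$ can be written as $(1-t)f_1+tf_2$, with $f_1$ in a fixed finite subset of $\mathcal F$ and $f_2$ a density.

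Split the rows according to their mixture component. Apply (3) to the first component and (2) to the second, and bound the fluctuation of the binomial count. This gives

$$\sup_{f\in\mathcal F}\mathbb EW(\mathbf X,f)\le\big(b+o(1)+Ct^{1-1/p}\big)n^{-1/p}+\sqrt{p/n}.$$

Changing one row changes $W(\mathbf X,f)$ by at most $\sqrt p/n$. Taking $t$ small and using McDiarmid's inequality, we find that

$$W(\mathbf X,f)\le(1+\delta/2)\,b\,n^{-1/p}\le(1-\delta/4)\sigma$$

with probability $1-o(1)$, uniformly in $f$.

Apply Theorem 5(b) with budget $\sigma'=\delta\sigma/8$. This is allowed for large $n$, because $(s+1)/(2s+p)>1/p$ when $p\ge3$. If the distortion is a sufficiently small multiple of $\sigma^{1+p/(2s+2)}\sqrt\lambda$, the theorem applies and $W(\mathbf X_w,\mathbf X)\le\sigma'$.

For every $f\in\mathcal F$, with probability at least $0.9-0.32-o(1)>1/2$, the output is then unflagged and

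$$W(\mathbf Y,\mathbf X_w)\le\sigma'+(1-\delta/4)\sigma+\sigma'=\sigma.$$

So the scheme is broken. ∎

## Appendix C. Limitations and Future Work

The results concern a fixed number $p\ge3$ of continuous columns, with one release per key and no access to the detector. The constants depend on $p$. Lemma 1 uses compactness, so the certificates that reach the exact threshold are not explicit. The explicit one-point certificate attains the same rate up to a smaller constant multiple of $n^{-1/p}$.

Theorem 3 holds for each density, whereas Theorem 4 averages over a prior adapted to the budget. Some uncertainty about $f$ is unavoidable, but it would be useful to characterize all priors that suffice. Categorical columns, growing $p$, and the behavior inside the critical window remain open.
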